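# Laplace estimation in $\sqrt[3]{n}$–consistent problems: a short proof of the Jun–Pinkse–Wan trichotomy

Claude

*Autonomous unpublished manuscript*

Jun, Pinkse, and Wan (2015) found that the Laplace version of a $\sqrt[3]{n}$–consistent estimator has a Chernoff–type limit, a ratio–of–integrals limit or, after centering, a normal limit, according to how fast an input parameter diverges. They also expanded the bias in the normal case. This paper gives a short proof of all four parts of their theorem, including its uniformity in a local parameter, under their identification, smoothness, and entropy conditions. One application of a functional central limit theorem, in a quadratically weighted norm, reduces the three limits to elementary facts about deterministic integrals. The original statement needs attention at three points, as examples show: the covariance limit must be taken along the sequences actually used, the Chernoff–type limit requires a unique maximizer, and the rate condition for the bias expansion must be reversed.

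**Keywords and Phrases:** Laplace Estimation; Cube Root Asymptotics; Weighted Weak Convergence.

**JEL Classification Codes:** C13; C14.

## 1. Motivation

The maximum score estimator, the mode regression estimator, and the inverses of several isotonic estimators each maximize a discontinuous sample average $\tilde L_n(\theta)=n^{-1}\sum_{i=1}^n\tilde g(\xi_i;\theta)$. Such estimators typically converge at the rate $\sqrt[3]{n}$ (Kim and Pollard, 1990). Building on Chernozhukov and Hong (2003), Jun, Pinkse, and Wan (2015, henceforth JPW) replace the maximizer by

$$\hat\theta=\frac{\int\theta\,\pi(\theta)\exp\{\alpha_n^2\tilde L_n(\theta)\}\,d\theta}{\int\pi(\theta)\exp\{\alpha_n^2\tilde L_n(\theta)\}\,d\theta},\tag{1}$$

where the user chooses the quasi prior $\pi$ and the sequence $\alpha_n\to\infty$. They call estimators of this form the θ class. Their main result, theorem 1, gives the limit distribution when $\alpha_n/\sqrt[3]{n}$ tends to a positive constant, to infinity, or to zero. It also lets the criterion depend on a second parameter $\eta$, which varies in a shrinking neighborhood. (Numbers of results and comments on wording refer to the manuscript version of JPW.)

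JPW's proof takes nineteen lemmas. It cuts the integrals off at a slowly growing radius and bounds the pieces in probability. The tails are handled by maximal inequalities for Gaussian processes, and the Chernoff case by a Skorokhod representation and an analysis of level sets. I know of no other proof of the full theorem. Casini and Perron (2020) obtain analogs of the two nonnormal limits in change point models.

The proof below takes four lemmas and uses none of those devices. It quotes two textbook results, both of which JPW also use: the functional central limit theorem on which their assumption G is modeled, and the extended continuous mapping theorem. The saving comes from the choice of norm. JPW divide the localized empirical process by $1+\|t\|$. Dividing by the square of that weight allows the index set to be compactified, so that the central limit theorem itself supplies all the tail control that is needed.

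The ingredients have precedents.

- The localization and the idea of weighting are JPW's.
- Treating a posterior mean as a functional of a localized process goes back at least to Ibragimov and Has'minskii (1981).
- Bounding the noise by a small multiple of the quadratic drift is the idea of lemma 4.1 of Kim and Pollard (1990).
- The deterministic step in the Chernoff case is the classical Laplace principle; see Hwang (1980).
- Expanding a Laplace integral by Taylor's theorem in the scale parameter is also known; see Katsevich (2024, section 5.3).

Section 2 outlines the argument and section 3 states the theorem. Section 4 shows why the statement differs from JPW's at three points. The proofs are in the appendices. JPW's theorems 2 to 4 are not treated.

## 2. Sketch

Leave $\eta$ aside for the moment. Let $a_n=\sqrt[3]{n}$ if $\alpha_n/\sqrt[3]{n}\to\infty$, and let $a_n=\alpha_n$ otherwise. The substitution $\theta=\theta_0+t/a_n$ turns (1) into $a_n(\hat\theta-\theta_0)=T_n(Z_n)$, where $Z_n$ is the localized empirical process and

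$$T_n(z)=\frac{\int t\,\pi_n(t)\exp[\rho_n\{\beta_nz(t)+Q_n(t)\}]\,dt}{\int\pi_n(t)\exp[\rho_n\{\beta_nz(t)+Q_n(t)\}]\,dt},\qquad \rho_n=\frac{\alpha_n^2}{a_n^2},\quad\beta_n=\sqrt{\frac{a_n^3}{n}}.\tag{2}$$

Here $\pi_n$ and $Q_n$ are the localized prior and population criterion, so the map $T_n$ is not random.

Two facts drive the proof. First, $Q_n(t)\le-\kappa\|t\|^2$ on the whole domain of integration, for some $\kappa>0$. Second, $Z_n$ converges weakly in the norm $\sup_t|z(t)|/(1+\|t\|)^2$ to a Gaussian process whose paths are $o(\|t\|^2)$ at infinity.

By the extended continuous mapping theorem, it then suffices to study $T_n(z_n)$ for deterministic sequences $z_n$ that converge in this norm to such a path. Along these sequences the drift absorbs the noise, so that $\exp\{\beta_nz_n+Q_n\}$ lies below a fixed Gaussian function. Three cases remain.

1. If $\rho_n=1$ and $\beta_n$ has a positive limit, apply dominated convergence.
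2. If $\rho_n\to\infty$ and $\beta_n=1$, subtract from the criterion a level just below its limiting maximum. The mass near the maximizer then diverges, while the remaining mass stays bounded.
3. If $\rho_n=1$ and $\beta_n\to0$, apply dominated convergence to $(e^{\beta_nz_n}-1)/\beta_n$. The limit is linear in the path, which gives normality.

The bias in the third case is a deterministic integral, and its expansion is a Taylor expansion in the single variable $1/\alpha_n$.

## 3. Theta class

Let $\xi_1,\xi_2,\dots$ be i.i.d. Let $\tilde g(\xi;\theta,\eta)$ be defined for $\theta\in\mathbb R^d$ and $\eta\in N\subset\mathbb R^d$, with mean $\tilde Q(\theta,\eta)$. Let $\theta_0(\eta)$ be any maximizer of $\tilde Q(\cdot,\eta)$ over $\Theta\subset\mathbb R^d$, and put $\theta_0=\theta_0(\eta_0)$. Write $Q(\theta,\eta)$ for the mean of $\tilde g(\xi_i;\theta,\eta)-\tilde g\{\xi_i;\theta_0(\eta),\eta\}$, and $S_n(\theta,\eta)$ for its sample average minus its mean.

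Let $\mathscr W\subset\mathbb R^d$ be compact and let $r_n\ge a_n\to\infty$. (JPW denote these sequences by $\mathfrak r_n$ and $\tilde\alpha_n$.) For $w,w^*\in\mathscr W$, put $\theta_{0n}(w)=\theta_0(\eta_0+w/r_n)$ and

$$\hat\theta^*(w^*,w)=\frac{\int\theta\,\pi(\theta)\exp\{\alpha_n^2S_n(\theta,\eta_0+w^*/r_n)+\alpha_n^2Q(\theta,\eta_0+w/r_n)\}\,d\theta}{\int\pi(\theta)\exp\{\alpha_n^2S_n(\theta,\eta_0+w^*/r_n)+\alpha_n^2Q(\theta,\eta_0+w/r_n)\}\,d\theta}.\tag{3}$$

This is (1) when $\tilde g$ does not involve $\eta$. With $c_t=1+\|t\|$, define

$$g^*_{nw}(\xi;t,w^*)=\tilde g\{\xi;\theta_{0n}(w)+t/a_n,\eta_0+w^*/r_n\}-\tilde g\{\xi;\theta_{0n}(w),\eta_0+w^*/r_n\},\qquad g^\circ_{nw}=\frac{\sqrt{a_n}\,g^*_{nw}}{c_t}.$$

A function is called $k$ times continuously differentiable at a point if it is $k$ times differentiable nearby and its derivatives of orders $0,\dots,k$ are continuous, in all arguments, at the point. The assumptions carry JPW's labels.

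**Assumption.**

**A.** $\Theta$ is compact and $\theta_0$ is an interior point.

**B.** $\theta_0$ is the only maximizer of $\tilde Q(\cdot,\eta_0)$ over $\Theta$.

**C.** $\tilde Q$ is continuous on $\Theta\times N_0$ for a neighborhood $N_0\subset N$ of $\eta_0$. For some integer $q\ge0$, both $\tilde Q$ and $\partial_\eta\tilde Q$ are $q+2$ times continuously differentiable in $\theta$ at $(\theta_0,\eta_0)$. The matrix $V=-\partial_{\theta\theta^\top}\tilde Q(\theta_0,\eta_0)$ is positive definite.

**D.** The integrable function $\pi$ vanishes outside $\Theta$, is $q$ times continuously differentiable at $\theta_0$, and has $\pi_0=\pi(\theta_0)>0$.

**E.** There is a function $H$ such that, for all $t,s\in\mathbb R^d$ and $w,w^*,\tilde w^*\in\mathscr W$,
$$a_n\mathbb E\{g^*_{nw}(\xi_1;t,w^*)\,g^*_{nw}(\xi_1;s,\tilde w^*)\}\to H(t,s).$$

**F.** $\tilde g$ is jointly measurable.

**G.** For each $w\in\mathscr W$, the class $\mathscr F_{nw}=\{g^\circ_{nw}(\cdot;u):u\in\mathbb R^d\times\mathscr W\}$ satisfies the following conditions, for every $\epsilon>0$ and every positive sequence $\epsilon_n\to0$:

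- (i) it has an envelope $F_{nw}$;
- (ii) $\mathbb EF_{nw}^2=O(1)$;
- (iii) $\mathbb E\{F_{nw}^2\mathbb 1(F_{nw}>\epsilon\sqrt n)\}\to0$;
- (iv) $\sup_{\|u-v\|\le\epsilon_n}\mathbb E\{g^\circ_{nw}(\xi_1;u)-g^\circ_{nw}(\xi_1;v)\}^2\to0$;
- (v) $\sup_P\int_0^{\epsilon_n}\sqrt{\log\mathscr N\{x\|F_{nw}\|_{P,2},\mathscr F_{nw},\mathbb L^2(P)\}}\,dx\to0$, where $\mathscr N$ is the covering number and $P$ ranges over the finitely supported probability measures with $\|F_{nw}\|_{P,2}>0$. □

JPW leave the integrability of $\pi$ and the measurability of $\tilde g$ tacit. Their own assumption F is an approximation condition, used only to make certain suprema measurable. Joint measurability already does that, and their pointwise measurability would serve equally well at that step of lemma B.2.

The prior need not be bounded or nonnegative. If the denominator in (3) vanishes, set $\hat\theta^*=\theta_{0n}(w)$. Any other ratio with a zero denominator is set to zero.

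The symbol $\rightsquigarrow$ denotes weak convergence in the sense of van der Vaart and Wellner (1996). In the theorem it refers to processes indexed by $w^*\in\mathscr W$, under the uniform distance, and each limit is constant in $w^*$. Let $C_V=\int\exp(-t^\top Vt/2)\,dt$ and let $\phi_V$ be the $N(0,V^{-1})$ density. Let $\mathbb G$ be a centered Gaussian process with covariance kernel $H$ and continuous paths that are $o(\|t\|^2)$ at infinity; lemma B.2 shows that it exists. Finally, $D_{\pi s}(t)$ and $D_{Qs}(t)$ are the terms of degree $s$ in the Taylor expansions of $\pi(\theta_0+t)$ and $Q(\theta_0+t,\eta_0)$.

**Theorem 1.** *Let assumptions A to G hold, with $r_n\ge a_n\to\infty$ and $a_n$ as specified in each part. Fix $w\in\mathscr W$.*

*(i) If $\alpha_n/\sqrt[3]{n}\to c_\alpha^2$ with $0<c_\alpha<\infty$, and $a_n=\alpha_n$, then*
$$\sqrt[3]{n}\{\hat\theta^*(w^*,w)-\theta_{0n}(w)\}\rightsquigarrow\frac1{c_\alpha^2}\,\frac{\int t\exp\{c_\alpha^3\mathbb G(t)\}\phi_V(t)\,dt}{\int\exp\{c_\alpha^3\mathbb G(t)\}\phi_V(t)\,dt}.$$

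*(ii) If $\alpha_n/\sqrt[3]{n}\to\infty$, $a_n=\sqrt[3]{n}$, and $\mathbb C(t)=\mathbb G(t)-t^\top Vt/2$ has an almost surely unique maximizer, then*
$$\sqrt[3]{n}\{\hat\theta^*(w^*,w)-\theta_{0n}(w)\}\rightsquigarrow\operatorname*{argmax}_{t\in\mathbb R^d}\mathbb C(t).$$

*(iii) If $\alpha_n/\sqrt[3]{n}\to0$ and $a_n=\alpha_n$, then*
$$\sqrt{n/\alpha_n}\,\{\hat\theta^*(w^*,w)-\theta_{0n}(w)\}-\frac{\mathbb B_{nw}}{C_V\pi_0+o_p(1)}\rightsquigarrow N(0,\mathscr V),$$
*for an $o_p(1)$ term that is uniform in $w^*$. Here $\mathscr V=\iint ts^\top H(t,s)\phi_V(t)\phi_V(s)\,dt\,ds$ and, with $\beta_n=\sqrt{\alpha_n^3/n}$,*
$$\mathbb B_{nw}=\frac{\alpha_n^{d+1}}{\beta_n}\int\{\theta-\theta_{0n}(w)\}\,\pi(\theta)\exp\{\alpha_n^2Q(\theta,\eta_0+w/r_n)\}\,d\theta.$$

*(iv) In the setting of (iii), if $q\ge1$ then*
$$\beta_n\mathbb B_{nw}=C_V\sum_{\tau=0}^q\frac{b^*_{q\tau}}{\alpha_n^\tau}+o(\alpha_n^{-q})+O\Big(\frac{\|w\|}{\alpha_nr_n}\Big),\tag{4}$$
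*where*
$$b^*_{q\tau}=\sum\int t\,D_{\pi s}(t)\prod_{j=1}^q\frac{D_{Q,j+2}(t)^{m_j}}{m_j!}\,\phi_V(t)\,dt\tag{5}$$
*and the sum is over nonnegative integers $s,m_1,\dots,m_q$ with $s+\sum_jjm_j=\tau$. In particular, the remainder in (4) is $o(\alpha_n^{-q})$ if $w=0$ or $\alpha_n^{q-1}/r_n\to0$.*

*Proof.* Appendices B to E treat the four parts in order. □

The coefficients (5) are JPW's, with their nested sums merged. Part (iii) dispenses with their requirement that $\alpha_n$ grow at a polynomial rate. There are three further differences from their wording, and in each case the literal wording would make the theorem false.

*The covariance limit.* JPW display the limit in assumption E with $r_n$ equal to $a_n$, but their lemma B.2 uses it along the actual pair of sequences. Assumption E above is the form they use. It follows from the displayed form when $r_n=a_n$, when $\mathscr W=\{0\}$, or when $\eta$ is absent. In general the displayed form is not enough; see example [c].

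*The maximizer.* The argmax in (ii) presupposes uniqueness, which does not follow from A to G; see example [a]. JPW invoke lemma 2.6 of Kim and Pollard (1990), by which a continuous Gaussian process on $\mathbb R^d$ almost surely has at most one maximizer if all its increments have positive variance. They also take $H$ to satisfy
$$H(t,t)+H(s,s)-2H(t,s)=H(t-s,t-s).\tag{6}$$
Either property suffices for (ii): the first by that lemma, and the second by appendix F.

*The rate condition.* JPW state (iv) under $r_n/\alpha_n^q\to0$. Their proof needs $r_n$ to be large, so the ratio appears to have been inverted. Expansion (4) gives their conclusion under $\alpha_n^q/r_n\to0$, and even under $\alpha_n^{q-1}/r_n\to0$, which is automatic for $q=1$. Example [b] shows that this last condition cannot be weakened.

## 4. Examples

These examples play no part in the proof. Take $d=1$, $\Theta=[-1,1]$, $N=(-1/2,1/2)$, $\eta_0=0$, and $\mathscr W=\{1\}$. Let $\xi=(x,e)$, where $x$ is uniform on $(0,1]$ and $e$ is an independent fair sign. Put
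$$\tilde g(\xi;\theta,\eta)=e\,\sigma(\theta,\eta)\,\mathbb 1(x\le|\theta|)-(1+\eta)\min(\theta^2,1)/2.$$
Then $\theta_0(\eta)=0$, $V=1$, and assumptions A to C hold for every $q$.

In each example $\varsigma(t)=\sigma(t/a_n,1/r_n)$ is a fixed Lipschitz function bounded by one. Thus $g^\circ_{nw}$ equals $\sqrt{a_n}\,e\,\varsigma(t)\mathbb 1(x\le|t|/a_n)/c_t$ plus a nonrandom term that is uniformly $O(a_n^{-1/2})$. Assumption G holds for three reasons.

- The envelope $1+\sqrt{a_n}/(1+a_nx)$ has a bounded second moment and is uniformly $o(\sqrt n)$.
- Squared $\mathbb L^2$ increments are $O(|t-s|+1/a_n)$ for $|t-s|\le1$.
- The functions belong to the fixed VC subgraph class $\{\lambda e\mathbb 1(x\le u)+\mu:\lambda,u,\mu\in\mathbb R\}$.

Assumption E holds with $\mathbb G(t)=\varsigma(t)W(|t|)$, where $W$ is a Brownian motion.

**[a] Tied maximizers:** Take $\sigma=1$ and $\pi=1$ on $\Theta$. By symmetry $\hat\theta^*=0$. The process $\mathbb C(t)=W(|t|)-t^2/2$ is even and almost surely takes positive values, so its maximizers come in nonzero pairs. No selection from them is the limit in (ii). Identity (6) also fails, at $t=-s=1$.

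**[b] Drifting bias:** Take $\sigma=1$ and $\pi(\theta)=1+\theta$ on $\Theta$. Up to an exponentially small error, $\beta_n\mathbb B_{nw}=C_V\alpha_n^{-1}(1+1/r_n)^{-3/2}$, whereas the main term in (4) is $C_V/\alpha_n$. The difference has exact order $1/(\alpha_nr_n)$. For $q=2$ and $r_n=\alpha_n$ it is not $o(\alpha_n^{-q})$, although $r_n/\alpha_n^q\to0$.

**[c] Covariance along the wrong sequence:** Take $\sigma(\theta,\eta)=\eta\theta^3/(\eta^2+\theta^6)$, $r_n=a_n^3$, and $\pi=1$ on $\Theta$. Then $\mathbb B_{nw}=0$ and $\varsigma(t)=t^3/(1+t^6)$. Since $t\varsigma(t)>0$ for $t\ne0$, part (iii) holds with $\mathscr V>0$. However, $\sigma(t/a_n,1/a_n)\to0$, so computing $H$ with $r_n$ replaced by $a_n$ would give $\mathscr V=0$.

## Appendix A. Notation and Comments

Fix $w$, and write $\eta_n=\eta_0+w/r_n$ and $\theta_n=\theta_{0n}(w)$. All statements are for sufficiently large $n$. The letter $K$ denotes a finite constant, free of $n$ and $t$, whose value may change. Put
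$$\pi_n(t)=\pi(\theta_n+t/a_n),\qquad Q_n(t)=a_n^2Q(\theta_n+t/a_n,\eta_n),$$
$$Z_n(t,w^*)=\sqrt{a_n/n}\,\sum_{i=1}^n\{g^*_{nw}(\xi_i;t,w^*)-\mathbb Eg^*_{nw}(\xi_1;t,w^*)\}.$$
Where $\theta_n+t/a_n\notin\Theta$, so that $\pi_n(t)=0$, redefine $Q_n(t)=-\infty$.

Let $T_n,\rho_n,\beta_n$ be as in (2). The difference between $\alpha_n^2S_n(\theta_n+t/a_n,\eta_0+w^*/r_n)$ and $\rho_n\beta_nZ_n(t,w^*)$ does not depend on $t$, so it cancels from (3). Therefore
$$a_n\{\hat\theta^*(w^*,w)-\theta_n\}=T_n\{Z_n(\cdot,w^*)\}.\tag{7}$$

Let $\mathscr Z$ be the space of Borel functions $z:\mathbb R^d\to\mathbb R$ with finite norm $\sup_t|z(t)|/c_t^2$. The notation $z_n\to z$ refers to this norm, and it implies uniform convergence on bounded sets. Let $\mathscr Z_0$ consist of the continuous $z$ with $z(t)/c_t^2\to0$ as $\|t\|\to\infty$.

The following two results are quoted from van der Vaart and Wellner (1996).

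**Fact 1** (theorem 2.11.22, with example 1.5.10 for the paths). *Let $(U,\varrho)$ be a totally bounded metric space. Let the classes $\{f_{n,u}:u\in U\}$ satisfy conditions (i) to (v) of assumption G, with $\varrho$ as the distance in (iv). Suppose that the classes $\{(f_{n,u}-f_{n,v})^j:\varrho(u,v)<\delta\}$, for $j=1,2$ and $\delta>0$, are measurable in the sense of their definition 2.3.3. If $\operatorname{Cov}\{f_{n,u}(\xi_1),f_{n,v}(\xi_1)\}$ converges for all $u,v$, then $n^{-1/2}\sum_i\{f_{n,u}(\xi_i)-\mathbb Ef_{n,u}(\xi_1)\}$ converges weakly in $\mathbb L^\infty(U)$ to a tight centered Gaussian process with the limiting covariance and $\varrho$–continuous paths.*

By the measurable projection theorem, the measurability requirement holds when $U$ is compact and $f_{n,u}(\xi)$ is jointly measurable in $(\xi,u)$.

**Fact 2** (theorem 1.11.1). *Let $\Psi_n$ be maps from one metric space to another, such that $\Psi_n(y_n)\to\Psi(y)$ whenever $y_n\to y$ and $y$ lies in a set $\mathscr Y$. If $Y_n\rightsquigarrow Y$, where $Y$ is Borel measurable, separable, and $\mathscr Y$–valued, then $\Psi_n(Y_n)\rightsquigarrow\Psi(Y)$.*

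## Appendix B. Part (i) of theorem 1

The lemmas of this appendix hold in all three regimes.

**Lemma B.1.** *$\theta_n\to\theta_0$, and $Q_n(t)\to-t^\top Vt/2$ uniformly on bounded sets. For some $\kappa>0$, $Q(\theta,\eta_n)\le-\kappa\|\theta-\theta_n\|^2$ on $\Theta$, so that $Q_n(t)\le-\kappa\|t\|^2$ on $\mathbb R^d$.*

*Proof.* By A and C, $\tilde Q(\cdot,\eta_n)\to\tilde Q(\cdot,\eta_0)$ uniformly on $\Theta$, so B gives $\theta_n\to\theta_0$. Choose an open ball in $\Theta$, centered at $\theta_0$, on which $\partial_{\theta\theta^\top}\tilde Q(\cdot,\eta_n)\le-V/2$. The maximizer $\theta_n$ lies in this ball, so the gradient vanishes at $\theta_n$. For $\theta$ in the ball,
$$Q(\theta,\eta_n)=\tfrac12(\theta-\theta_n)^\top\partial_{\theta\theta^\top}\tilde Q(\bar\theta,\eta_n)(\theta-\theta_n)$$
with $\bar\theta$ between $\theta$ and $\theta_n$. This gives the limit of $Q_n$, and the bound inside the ball. On the rest of $\Theta$, which is compact, $Q(\cdot,\eta_n)$ lies below a negative constant by B and uniform convergence. Since $\|\theta-\theta_n\|$ is bounded, the bound extends to all of $\Theta$ with a smaller $\kappa$. □

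**Lemma B.2.** *There is a centered Gaussian process $\mathbb G$ with kernel $H$ and paths in $\mathscr Z_0$ such that $Z_n(t,w^*)/c_t^2\rightsquigarrow\mathbb G(t)/c_t^2$ in $\mathbb L^\infty(\mathbb R^d\times\mathscr W)$, and the limit is tight.*

*Proof.* Let $U=(\mathbb R^d\times\mathscr W)\cup\{\infty\}$ be the one–point compactification, with any metric $\varrho$ that induces its topology. Put $f_{n,u}=g^\circ_{nw}(\cdot;u)/c_t$ for $u=(t,w^*)$, and $f_{n,\infty}=0$. I check the hypotheses of fact 1. Measurability follows from F. The function $F_{nw}$ is still an envelope, so (i) to (iii) hold.

For (iv), compactness of $U$ makes it enough to consider subsequences along which $u_n$ and $v_n$ tend to a common point. Write $t_n,s_n$ for their first coordinates. If the point is $\infty$, then $f_{n,u_n}$ and $f_{n,v_n}$ both tend to zero in $\mathbb L^2$, because $|f_{n,(t,w^*)}|\le F_{nw}/c_t$. Otherwise $\|u_n-v_n\|\to0$, and G(ii) and G(iv) give
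$$\|f_{n,u_n}-f_{n,v_n}\|_2\le\|g^\circ_{nw}(\cdot;u_n)-g^\circ_{nw}(\cdot;v_n)\|_2+|c_{t_n}^{-1}-c_{s_n}^{-1}|\,\|F_{nw}\|_2\to0.$$

For (v), each $f_{n,u}$ has the form $\lambda g$ with $\lambda\in[0,1]$ and $g\in\mathscr F_{nw}$. Round $\lambda$ down to a multiple of $x$. This shows that the covering number of the new class at radius $2x\|F_{nw}\|_{P,2}$ is at most $1+1/x$ times that of $\mathscr F_{nw}$ at radius $x\|F_{nw}\|_{P,2}$. Since $\sqrt{\log(1+1/x)}$ is integrable at zero, (v) holds.

For fixed $u$, $\mathbb Ef_{n,u}=O(a_n^{-1/2})$, because $\theta_n\to\theta_0$ and $\partial_\theta\tilde Q$ is bounded near $(\theta_0,\eta_0)$. By E the covariances at finite indices therefore converge to $H(t,s)/(c_t^2c_s^2)$. Those involving $\infty$ are zero.

Fact 1 now gives a tight Gaussian limit $Y$ that is continuous on $U$, with $Y(\infty)=0$. Each difference $Y(t,w^*)-Y(t,\tilde w^*)$ has variance zero, so by continuity almost every path is free of $w^*$. Set $\mathbb G(t)=c_t^2Y(t,w^*)$. Continuity of $Y$ on $U$, including at $\infty$, says that $\mathbb G\in\mathscr Z_0$. □

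**Lemma B.3.** *Let $\mathscr Z_1\subset\mathscr Z_0$ contain almost every path of $\mathbb G$. If $\Phi_n:\mathscr Z\to\mathbb R^k$ satisfy $\Phi_n(z_n)\to\Phi(z)$ whenever $z_n\to z\in\mathscr Z_1$, then $\Phi_n\{Z_n(\cdot,w^*)\}\rightsquigarrow\Phi(\mathbb G)$ as a process in $w^*$.*

*Proof.* Consider the bounded maps $\mathscr W\to\mathscr Z$ under the uniform norm. Lemma B.2 says that $w^*\mapsto Z_n(\cdot,w^*)$ converges weakly in this space to the constant map $\mathbb G$. Suppose that deterministic maps $y_n$ converge to a constant $z\in\mathscr Z_1$. Then $\Phi_n\{y_n(w_n^*)\}\to\Phi(z)$ for every sequence $w_n^*$, which means that $\Phi_n\circ y_n\to\Phi(z)$ uniformly on $\mathscr W$. Apply fact 2 to $\Psi_n(y)=\Phi_n\circ y$, giving the functions $\mathscr W\to\mathbb R^k$ the uniform distance truncated at one. □

**Lemma B.4.** *Let $z_n\to z\in\mathscr Z_0$ and $b>0$. Then*
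$$c_t\exp\{b|z_n(t)|+Q_n(t)\}\le K\exp(-\kappa\|t\|^2/2)\quad\text{for all }t.\tag{8}$$
*If Borel functions $\chi_n$ converge pointwise to $\chi$ and $\|\chi_n(t)\|\le c_te^{b|z_n(t)|}$, then*
$$\int\chi_n\pi_ne^{Q_n}\,dt\to C_V\pi_0\int\chi\,\phi_V\,dt,\tag{9}$$
*and the same holds with $|\pi_n|$ in place of $\pi_n$. For any $\delta,p>0$, the region $\|t\|>\delta a_n$ contributes $o(a_n^{-p})$ to the left side.*

*Proof.* For each $\epsilon>0$ we have $|z(t)|\le K+\epsilon c_t^2$, and eventually $|z_n(t)-z(t)|\le\epsilon c_t^2$. Taking $\epsilon$ small and using lemma B.1 gives (8).

By (8), the region $\|t\|>\delta a_n$ contributes at most $K\exp(-\kappa\delta^2a_n^2/2)\,a_n^d\int|\pi|=o(a_n^{-p})$. For small $\delta$, the functions $\pi_n$ are uniformly bounded on the remaining region. Moreover $\pi_ne^{Q_n}\to C_V\pi_0\phi_V>0$ pointwise. Dominated convergence gives (9), for both $\pi_n$ and $|\pi_n|$. □

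*Proof of part (i) of theorem 1.* Here $\rho_n=1$ and $\beta_n\to c_\alpha^3$. Let $z_n\to z\in\mathscr Z_0$. Applying (9) to $\chi_n=te^{\beta_nz_n}$ and to $\chi_n=e^{\beta_nz_n}$ gives
$$T_n(z_n)\to\frac{\int te^{c_\alpha^3z}\phi_V\,dt}{\int e^{c_\alpha^3z}\phi_V\,dt}.$$
The result follows from (7), lemma B.3, and $\sqrt[3]{n}/\alpha_n\to c_\alpha^{-2}$. □

## Appendix C. Part (ii) of theorem 1

*Proof of part (ii) of theorem 1.* Here $\beta_n=1$ and $\rho_n\to\infty$. Let $z_n\to z\in\mathscr Z_0$, where $C(t)=z(t)-t^\top Vt/2$ has a unique maximizer $t_0$. By (7) and lemma B.3 it suffices to show that $T_n(z_n)\to t_0$.

Let $B$ be the open ball of radius $\epsilon$ about $t_0$. Since $C$ is continuous and tends to $-\infty$ at infinity, there is a level $\ell$ with
$$\sup_{t\notin B}C(t)<\ell<C(t_0).$$
Put $C_n=z_n+Q_n$ and $f_n=\pi_n\exp\{\rho_n(C_n-\ell)\}$, so that $T_n(z_n)=\int tf_n\,dt\big/\int f_n\,dt$.

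By (8), $C_n\le\ell$ outside a fixed bounded set, and on that set $C_n\to C$ uniformly. Hence $C_n\le\ell$ everywhere outside $B$. Since $\rho_n\ge1$, lemma B.4 gives
$$\int_{B^c}c_t|f_n|\,dt\le e^{-\ell}\int c_t|\pi_n|e^{C_n}\,dt=O(1).$$

On $B$ we have $\pi_n\ge\pi_0/2$, and $f_n\to\infty$ pointwise on the nonempty open set $\{C>\ell\}\subset B$. By Fatou's lemma, $I_n=\int_Bf_n\,dt\to\infty$. Therefore
$$\|T_n(z_n)-t_0\|=\frac{\|\int(t-t_0)f_n\,dt\|}{\int f_n\,dt}\le\frac{\epsilon I_n+O(1)}{I_n+O(1)}\to\epsilon.$$
As $\epsilon>0$ is arbitrary, $T_n(z_n)\to t_0$. □

## Appendix D. Part (iii) of theorem 1

*Proof of part (iii) of theorem 1.* Here $\rho_n=1$, $\beta_n\to0$, and $\beta_n\mathbb B_{nw}=\int t\pi_ne^{Q_n}\,dt$. Let $\mathbb D_n(z)$ be the denominator in (2), and put
$$\Phi_n(z)=\frac{T_n(z)}{\beta_n}-\frac{\mathbb B_{nw}}{\mathbb D_n(z)}=\frac1{\mathbb D_n(z)}\int t\,\frac{e^{\beta_nz}-1}{\beta_n}\,\pi_ne^{Q_n}\,dt.$$
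Comparing power series shows that $|e^{\beta x}-1|/\beta\le e^{|x|}$ for $0<\beta\le1$. So if $z_n\to z\in\mathscr Z_0$, then (9) gives
$$\mathbb D_n(z_n)\to C_V\pi_0,\qquad\Phi_n(z_n)\to\int tz(t)\phi_V(t)\,dt.$$

Apply lemma B.3 to both limits. The first gives $\mathbb D_n\{Z_n(\cdot,w^*)\}=C_V\pi_0+o_p(1)$, uniformly in $w^*$. By (7) and $\alpha_n/\beta_n=\sqrt{n/\alpha_n}$, the second gives
$$\sqrt{n/\alpha_n}\,\{\hat\theta^*(w^*,w)-\theta_n\}-\frac{\mathbb B_{nw}}{\mathbb D_n\{Z_n(\cdot,w^*)\}}\rightsquigarrow\int t\,\mathbb G(t)\phi_V(t)\,dt.$$
The limit is a continuous linear function of the tight centered Gaussian element $\mathbb G$ of $\mathscr Z$, so it is centered normal. Assumptions E and G(ii) give $H(t,t)\le Kc_t^2$, so Fubini's theorem applies and identifies its variance as $\mathscr V$. □

## Appendix E. Part (iv) of theorem 1

*Proof of part (iv) of theorem 1.* Choose $\delta>0$ such that the ball of radius $2\delta$ about $\theta_0$ lies in $\Theta$, and the derivatives in C and D are bounded there for $\eta$ near $\eta_0$. For $\|ht\|\le\delta$ define
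$$\psi_n(h,t)=\int_0^1(1-u)\,t^\top\partial_{\theta\theta^\top}\tilde Q(\theta_n+uht,\eta_n)\,t\,du,\qquad f_n(h,t)=\pi(\theta_n+ht)\,e^{\psi_n(h,t)}.$$
The subscript $\infty$ will denote the same objects with $(\theta_0,\eta_0)$ in place of $(\theta_n,\eta_n)$.

For $h\ne0$, Taylor's formula gives $\psi_n(h,t)=Q(\theta_n+ht,\eta_n)/h^2$. Hence $f_n(1/\alpha_n,t)=\pi_n(t)e^{Q_n(t)}$. Also $\psi_n\le-\kappa\|t\|^2$ by lemma B.1, and this extends to $h=0$ by continuity. Since $|\partial_h^k\psi_n|\le K\|t\|^{k+2}$ for $k\le q$, the product and chain rules give
$$|\partial_h^kf_n(h,t)|\le Kc_t^{3k}e^{-\kappa\|t\|^2},\qquad 0\le k\le q.\tag{10}$$

*Expansion.* For $\|t\|\le\delta\alpha_n$, Taylor's theorem in $h$ provides $\bar h\in(0,1/\alpha_n)$ with
$$\alpha_n^q\Big\{f_n(1/\alpha_n,t)-\sum_{k<q}\frac{\partial_h^kf_n(0,t)}{k!\,\alpha_n^k}\Big\}=\frac{\partial_h^qf_n(\bar h,t)}{q!}.$$
For each $t$ the right side tends to $\partial_h^qf_\infty(0,t)/q!$, by C and D. Multiply by $t$, integrate, and use dominated convergence with the bound (10). The region $\|t\|>\delta\alpha_n$ is negligible to every polynomial order, by lemma B.4 with $z_n=0$ and by (10) at $h=0$. With $A_{nk}=\int t\,\partial_h^kf_n(0,t)\,dt/k!$, this yields
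$$\beta_n\mathbb B_{nw}=\sum_{k<q}\frac{A_{nk}}{\alpha_n^k}+\frac{A_{\infty q}}{\alpha_n^q}+o(\alpha_n^{-q}).\tag{11}$$

*Coefficients.* For $k\le q$, $\partial_h^kf_\infty(0,t)/k!$ is the coefficient of $h^k$ in
$$C_V\phi_V(t)\Big\{\sum_{s=0}^qh^sD_{\pi s}(t)\Big\}\prod_{j=1}^q\exp\{h^jD_{Q,j+2}(t)\}.$$
Multiplying out the exponential series gives $A_{\infty k}=C_Vb^*_{qk}$.

*Dependence on $w$.* Let $\Delta_n=\tilde Q(\cdot,\eta_n)-\tilde Q(\cdot,\eta_0)$. Writing $\Delta_n$ as an integral of $\partial_\eta\tilde Q$ shows that its derivatives up to order $q+2$ are $O(\|w\|/r_n)$, uniformly near $\theta_0$. By lemma B.1 and assumption B,
$$\kappa\|\theta_n-\theta_0\|^2\le\tilde Q(\theta_n,\eta_n)-\tilde Q(\theta_0,\eta_n)\le\Delta_n(\theta_n)-\Delta_n(\theta_0)\le K\frac{\|w\|}{r_n}\|\theta_n-\theta_0\|.$$
So $\theta_n-\theta_0=O(\|w\|/r_n)$. Consequently $\partial_\theta^j\pi(\theta_n)$ for $j\le q-1$, and $\partial_\theta^j\tilde Q(\theta_n,\eta_n)$ for $j\le q+1$, are within $O(\|w\|/r_n)$ of their limits.

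For $k<q$, the integrand of $A_{nk}$ is a polynomial in $t$ and these derivatives, multiplied by $\exp\{t^\top\partial_{\theta\theta^\top}\tilde Q(\theta_n,\eta_n)t/2\}$. Its integral is a smooth function of the derivatives as long as the Hessian is negative definite. Hence $A_{nk}=A_{\infty k}+O(\|w\|/r_n)$. Finally, $A_{n0}=A_{\infty0}=0$ because the integrands are odd, so this error enters (11) only through terms with $k\ge1$. This proves (4). □

## Appendix F. Uniqueness of the maximizer

This appendix is not used in the proof of theorem 1. It verifies the uniqueness hypothesis of part (ii) under (6), even when $H$ is degenerate. The linear perturbation argument is adapted from Pimentel (2014).

**Lemma F.1.** *If (6) holds for all $t,s$, then $\mathbb C$ has an almost surely unique maximizer.*

*Proof.* Since $\mathbb G\in\mathscr Z_0$, the maximum $M(v)=\max_t\{\mathbb C(t)+v^\top Vt\}$ is attained for every $v\in\mathbb R^d$. The function $M$ is convex, and $Vt$ is a subgradient at $v$ for every maximizer $t$. Convex functions are differentiable almost everywhere, so on each path the maximizer is unique for almost every $v$. By Fubini's theorem, there is a nonrandom $v$ at which it is almost surely unique.

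For this $v$, substitute $t=v+s$. Up to a term free of $s$, the objective becomes $\mathbb G(v+s)-\mathbb G(v)-s^\top Vs/2$. By (6), this process has the same law as $\mathbb C$. □
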